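# A Short Proof of the Exact Formula for the Probability of Overfitting

Claude

*Autonomous unpublished manuscript*

Generalization bounds of the Vapnik–Chervonenkis type [1] hold uniformly over a set of algorithms and can therefore be far from tight for a particular learning method. For uniformly random partitions of a finite sample, Vorontsov [2] announced an exact formula for the probability of overfitting in terms of generating and destroying sets of objects. A detailed treatment appeared in [3], and the combinatorial approach was continued in [4–6]. In this paper, both assertions of the main theorem of [2] (Theorem 2) are obtained from one identity, which is proved in a few lines. The coefficients may be any real numbers, and the learning method is arbitrary. The hypothesis is read as an identity between indicators, since an example shows that the theorem is false under the literal wording of [2]. Theorems are numbered as in [2].

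Let $\mathbb X$ be a set of $L$ objects, let $A$ be a finite set of algorithms, and let $I(a,x)\in\{0,1\}$ indicate whether $a$ errs on $x$. For $X\subseteq\mathbb X$, put
$$n(a,X)=\sum_{x\in X}I(a,x),\qquad \bar X=\mathbb X\setminus X.$$
Fix positive integers $\ell,k$ with $\ell+k=L$, and fix $\varepsilon\in(0,1)$. The training set $X$ is uniformly distributed on the family $[\mathbb X]^\ell$ of $\ell$-element subsets of $\mathbb X$. Any map $\mu\colon[\mathbb X]^\ell\to A$ is a learning method. Its probability of overfitting is
$$Q_\varepsilon=\mathrm P[\delta(\mu(X),X)\ge\varepsilon],\qquad \delta(a,X)=\frac{n(a,\bar X)}{k}-\frac{n(a,X)}{\ell}.$$
Since $n(a,\bar X)=n(a,\mathbb X)-n(a,X)$, we have
$$\delta(a,X)\ge\varepsilon\iff n(a,X)\le t_a,\qquad t_a=\frac{\ell}{L}\bigl(n(a,\mathbb X)-\varepsilon k\bigr).\tag{1}$$

A statement in square brackets stands for its truth value, 0 or 1. The binomial coefficient $C_N^r$ is zero unless $0\le r\le N$. If $m$ elements of an $N$-element set are marked, then the fraction of its $r$-element subsets with at most $s$ marked elements is the hypergeometric distribution function
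$$H_N^{r,m}(s)=\sum_{0\le j\le s}\frac{C_m^jC_{N-m}^{r-j}}{C_N^r}.$$
Here $s$ is real or $+\infty$, and $H_N^{r,m}(+\infty)=1$. If $r$ or $m$ lies outside $[0,N]$, we set $H_N^{r,m}\equiv0$.

**Earlier proof.** The note [2] gives no proofs. As I recall it, the argument in [3] first computes the probability of selecting an algorithm in a separate lemma. It then inserts an auxiliary sum over error counts into $Q_\varepsilon$, divides the error vector into blocks, and reassembles the resulting binomial coefficients into $H$. Finally, it carries this computation over from one pair of generating and destroying sets to several.

**Simplification.** We find the joint distribution of the selected algorithm and its number of training errors. The selection probability and the algorithm's contribution to $Q_\varepsilon$ are two values of this distribution function, so one argument gives both. Moreover, $H$ enters only through its meaning as a fraction of subsets, so there is no auxiliary sum and no calculation with binomial coefficients. The idea of fixing some objects and letting the others vary is Vorontsov's, and the gain is one of economy rather than a new principle. My descriptions of the arguments in [3, 7] are from memory, and I cannot rule out that an equally short version has appeared.

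We state the one-term case first. The two conditions below are called conjectures in [2].

**Condition 1.** *For every $a\in A$, there are disjoint sets $X_a,X'_a\subseteq\mathbb X$ such that, for all $X\in[\mathbb X]^\ell$,*
$$\mu(X)=a\iff X_a\subseteq X\ \text{ and }\ X'_a\subseteq\bar X.$$

The objects of $X_a$ are *generating*, those of $X'_a$ are *destroying*, and all others are *neutral*. Let $L_a$ be the number of neutral objects, and let $m_a$ be the number of errors of $a$ on them. Put $\ell_a=\ell-|X_a|$ and $s_a(\varepsilon)=t_a-n(a,X_a)$.

**Theorem 1.** *Under Condition 1,*
$$P_a:=\mathrm P[\mu(X)=a]=\frac{C_{L_a}^{\ell_a}}{C_L^\ell},\qquad Q_\varepsilon=\sum_{a\in A}P_aH_{L_a}^{\ell_a,m_a}(s_a(\varepsilon)).$$

This is the case $|V_a|=1$, $c_{av}=1$ of the main theorem, which we prove directly.

**Condition 2.** *For every $a\in A$, there is a finite family of pairs of disjoint sets $X_{av},X'_{av}\subseteq\mathbb X$ and real numbers $c_{av}$, indexed by $v\in V_a$, such that, for all $X\in[\mathbb X]^\ell$,*
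$$[\mu(X)=a]=\sum_{v\in V_a}c_{av}[X_{av}\subseteq X][X'_{av}\subseteq\bar X].\tag{2}$$

Disjointness, which is implicit in [2], is no restriction: a term whose two sets intersect is identically zero and is omitted. For the $v$th term, denote the set of neutral objects by $N_{av}=\mathbb X\setminus(X_{av}\cup X'_{av})$, and put
$$L_{av}=|N_{av}|,\qquad m_{av}=n(a,N_{av}),\qquad \ell_{av}=\ell-|X_{av}|,$$
$$s_{av}(\varepsilon)=t_a-n(a,X_{av}),\qquad P_{av}=C_{L_{av}}^{\ell_{av}}\big/C_L^\ell.$$

**Theorem 2.** *Under Condition 2,*
$$\mathrm P[\mu(X)=a]=\sum_{v\in V_a}c_{av}P_{av},\tag{3}$$
$$Q_\varepsilon=\sum_{a\in A}\sum_{v\in V_a}c_{av}P_{av}H_{L_{av}}^{\ell_{av},m_{av}}(s_{av}(\varepsilon)).\tag{4}$$

**Proof.** The training sets with $X_{av}\subseteq X$ and $X'_{av}\subseteq\bar X$ are exactly the sets $X_{av}\cup Z$, where $Z$ is an $\ell_{av}$-element subset of $N_{av}$. They form a fraction $P_{av}$, possibly zero, of all training sets, and they satisfy $n(a,X)=n(a,X_{av})+n(a,Z)$. Thus, multiplying (2) by $[n(a,X)\le t]$ and averaging over $X$ gives, by the definition of $H$,
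$$\mathrm P[\mu(X)=a,\ n(a,X)\le t]=\sum_{v\in V_a}c_{av}P_{av}H_{L_{av}}^{\ell_{av},m_{av}}\bigl(t-n(a,X_{av})\bigr).$$
Taking $t=+\infty$ gives (3). By (1), taking $t=t_a$ and summing over $a$ gives (4). ∎

**Remark.** As printed, [2] requires only that the sum in (2) equal 1 if and only if $\mu(X)=a$. This does not force the sum to vanish on the other training sets, and it is insufficient. Let $\mathbb X=\{x_1,x_2\}$, $\ell=1$, and $A=\{a_1,a_2\}$, where $a_i$ errs only on $x_i$, and let $\mu(\{x_i\})=a_i$. The sums $[x_1\in X]+2[x_2\in X]$ for $a_1$ and $[x_2\in X]$ for $a_2$ meet the printed requirement. Yet (3) and (4) would give $\mathrm P[\mu(X)=a_1]=3/2$ and $Q_\varepsilon=1$, whereas the true values are $1/2$ and $0$. The identity (2) is, as I recall, the form used in Vorontsov's later accounts [3, 7].

Theorem 3 of [2] asserts that Condition 2 holds for empirical risk minimization with a particular rule for ties. In fact, no assumption on the method is needed. I recall this observation and its proof from Vorontsov's later work [3, 7] and include them for completeness.

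**Theorem 3.** *Condition 2 holds for every learning method.*

**Proof.** For $v,X\in[\mathbb X]^\ell$, the inclusion $v\subseteq X$ means that $v=X$. Hence (2) holds with $V_a=\mu^{-1}(a)$, $X_{av}=v$, $X'_{av}=\varnothing$, and $c_{av}=1$. ∎

This completes the proofs of the general theorems. The representation in Theorem 3 may have exponentially many terms. To illustrate the use of Theorem 2, we recover Vorontsov's short representations for three model families from a single product formula.

From now on, $\mu$ minimizes $n(a,X)$ over $A$. Ties are resolved in favor of larger $n(a,\mathbb X)$, and then of the smaller index in a fixed numbering of $A$. Write $b\succ a$ if $b$ wins a tie with $a$. In each of the three families, an algorithm $a_0\in A$ makes $m$ errors, and every $a\in A$ repeats all of them. Let $E_a$ be the set of additional errors of $a$. Since $n(a,X)=n(a_0,X)+|E_a\cap X|$, the minimizers are the algorithms with $E_a\subseteq\bar X$. Therefore,
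$$[\mu(X)=a]=[E_a\subseteq\bar X]\prod_{b\succ a}\bigl(1-[E_b\subseteq\bar X]\bigr).\tag{5}$$

Say that a term of (2) has *type* $(p,q)$ if it has $p$ generating and $q$ destroying objects. In all terms below, the objects of $E_a$ are destroying and the errors of $a_0$ are neutral. Thus $m_{av}=m$ and $n(a,X_{av})=0$. If $|E_a|=d$, the contributions of such a term to (3) and (4), apart from its coefficient, are
$$R(p,q)=\frac{C_{L-p-q}^{\ell-p}}{C_L^\ell},\qquad T_d(p,q)=R(p,q)H_{L-p-q}^{\ell-p,m}(s_d),$$
where $s_d=\frac{\ell}{L}(m+d-\varepsilon k)$. Both vanish for $q>k$. Moreover, if $k\le d\le L-m$, then
$$R(0,d)=R(1,d),\qquad T_d(0,d)=T_d(1,d).\tag{6}$$
Only $d=k$ needs checking. In that case both values of $R$ are $1/C_L^\ell$. Both values of $T_k$ are $[m\le s_k]/C_L^\ell$ if $m<\ell$, and both vanish if $m=\ell$, since then $s_k<m$.

For objects $x_1,x_2,\dots$ specified below, write $y_i=[x_i\in\bar X]$ and $u_d=y_1\cdots y_d$, with $u_0=1$. A factor $y_i$ makes $x_i$ destroying, and a factor $1-y_i$ makes it generating.

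**Definition 1.** The algorithms $a_0,\dots,a_D$ form a *monotone chain* if $E_{a_d}=\{x_1,\dots,x_d\}$ for distinct objects $x_1,\dots,x_D$.

**Theorem 4.** *Let $A$ be a monotone chain, let $\mu$ be as above, and put $P_d=\mathrm P[\mu(X)=a_d]$. Then $P_d=R(1,d)$ for $d<D$, $P_D=R(0,D)$, and*
$$Q_\varepsilon=\sum_{d=0}^{D-1}T_d(1,d)+T_D(0,D).$$
*If $D\ge k$, then $P_d=R(1,d)$ for all $d$, and $Q_\varepsilon=\sum_{d=0}^kT_d(1,d)$.*

**Proof.** Since $u_0\ge u_1\ge\cdots$, the product (5) equals $u_d(1-y_{d+1})$ for $d<D$ and $u_D$ for $d=D$. These terms have types $(1,d)$ and $(0,D)$. Apply Theorem 2, and use (6) when $D\ge k$. ∎

**Definition 2.** A *unimodal chain* is the union of a left monotone chain $a_0,a_1,\dots,a_D$ and a right monotone chain $a_0,a'_1,\dots,a'_{D'}$ with $E_{a_D}\cap E_{a'_{D'}}=\varnothing$.

This disjointness is left tacit in [2]. We use primes for the quantities $y_i,u_d$ of the right chain.

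**Theorem 5.** *Let $A$ be a unimodal chain with $D,D'\ge k$, and let $\mu$ be as above, with the left chain numbered first. Then $\mathrm P[\mu(X)=a_0]=R(2,0)$ and, for $d\ge1$,*
$$\mathrm P[\mu(X)=a_d]=R(1,d)-R(1,2d+1),$$
$$\mathrm P[\mu(X)=a'_d]=R(1,d)-R(1,2d).$$
*Furthermore,*
$$Q_\varepsilon=T_0(2,0)+\sum_{d=1}^k\bigl(2T_d(1,d)-T_d(1,2d+1)-T_d(1,2d)\bigr).$$

**Proof.** For $a_0$, the product (5) is $(1-y_1)(1-y'_1)$, of type $(2,0)$. For $a_d$ and $a'_d$ with $1\le d<k$, it is, respectively,
$$u_d(1-y_{d+1})(1-u'_{d+1}),\qquad u'_d(1-y'_{d+1})(1-u_d).$$
Expanding the last factor gives a term of type $(1,d)$ minus a term of type $(1,2d+1)$ or $(1,2d)$, respectively.

For $d\ge k$, the product (5) reduces to $u_d$ or $u'_d$, because $\bar X$ cannot contain two distinct sets of size at least $k$. These terms have type $(0,d)$. By (6) and the inequality $2d>k$, their contributions are given by the same expressions as for $d<k$, and they vanish for $d>k$. Apply Theorem 2. ∎

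**Definition 3.** The algorithms $a_0,\dots,a_D$ form a *unit neighborhood* of $a_0$ if $E_{a_d}=\{x_d\}$ for $d\ge1$, with $x_1,\dots,x_D$ distinct.

**Theorem 6.** *Let $A$ be a unit neighborhood of $a_0$, and let $\mu$ be as above. Then $a_0$ is selected with probability $R(D,0)$, each $a_d$ with $d\ge1$ is selected with probability $R(d-1,1)$, and*
$$Q_\varepsilon=T_0(D,0)+\sum_{d=1}^DT_1(d-1,1).$$

**Proof.** The product (5) is $\prod_{i=1}^D(1-y_i)$ for $a_0$ and $y_d\prod_{i<d}(1-y_i)$ for $a_d$. These terms have types $(D,0)$ and $(d-1,1)$. Apply Theorem 2. ∎
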